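\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lbar}{\overline{L}}

\begin{document}

\title[]{Optimal Batches for Stochastic Gradient Descent\\ with Weighted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Batched stochastic gradient descent (SGD) with weighted sampling splits the data once into $d$ batches of size $b$ and gives each batch a probability. We ask how good the best split is, and whether it can be found. For least squares, the best split can be slower than weighted sampling of $b$ individual rows, and the worst-case ratio is $(1+o(1))(1/b+\log\log d/\log d)^{-1}$. Under uniform sampling, and in the standard bound for the hinge loss, fixing the batches costs only a constant factor. We also give a deterministic polynomial-time algorithm that, for every consistent system of full column rank, finds batches, probabilities and a step size whose exact mean-square convergence rate is within an absolute constant of the best possible. It rests on a quadratic version of the Kadison--Singer theorem that requires no bound on the row norms.
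\end{abstract}

\maketitle

\section{Mathematical Formulation}

Let $A$ be a real $n\times m$ matrix of rank $m$ with rows $a_1,\dots,a_n$, and consider the objective
\[
F(x)=\tfrac12\|Ax-y\|_2^2,\qquad y=Ax_*.
\]
For $S\subseteq[n]$, write $A_S$ for the corresponding row submatrix and $H_S=A_S^*A_S$. Put $H=A^*A$ and $\mu=\lambda_{\min}(H)$. Suppose that $n=db$. A \emph{batching} is a partition $\tau_1,\dots,\tau_d$ of $[n]$ into sets of size $b$. The method of Needell and Ward \cite{NW} fixes a batching, draws a batch $\tau$ with probability $p(\tau)>0$ in each iteration, and updates
\begin{equation}\label{sgd}
x_{k+1}\leftarrow x_k-\frac{\gamma}{p(\tau)}A_\tau^*(A_\tau x_k-y_\tau).
\end{equation}
Their bound on the number of iterations \cite[Corollary 3.2]{NW} is proportional to $\mu^{-1}\sum_i\|A_{\tau_i}\|^2$, where $\|\cdot\|$ is the spectral norm. They therefore recommend looking for a batching that comes close to
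\[
\Lbar_b(A)=\min_{\text{batchings}}\ \sum_{i=1}^d\|A_{\tau_i}\|^2,
\]
and they discuss how to do so when the rows in a batch are nearly orthogonal.

The quantity $\Lbar_b$ comes from an upper bound, and we also study its exact counterpart. For each batching and distribution there is a number $L(\tau,p)$ such that \eqref{sgd} converges in mean square from every starting point precisely when $\gamma<2/L(\tau,p)$. At the best step size, the asymptotic contraction factor is $1-\Theta(\mu/L(\tau,p))$; see Proposition \ref{prop:rate}. Set
\[
L_b(A)=\inf_{\text{batchings},\ p}L(\tau,p).
\]
The natural competitor draws $b$ new rows in each iteration and weights each row separately. It is governed by
\[
\Lambda_b(A)=\|A\|^2+\frac{\|A\|_F^2}{b},
\]
which is optimal up to a factor of two among all unbiased gradient estimates built from $b$ weighted rows. Our question is: \emph{what is lost by putting the weights on fixed batches instead of on rows, when the batches are chosen as well as possible, and can such batches be computed?}

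{\bfseries Contribution.} We answer both parts with no incoherence assumption.
\begin{enumerate}
\item The worst-case values of $L_b/\Lambda_b$ and $\Lbar_b/\Lambda_b$ are both asymptotic to $(1/b+\log\log d/\log d)^{-1}$, uniformly in $b$ (Theorem \ref{thm:price}). We also find the worst case, up to constants, under every bound on the stable rank (Theorem \ref{thm:rank}).
\item Batchings that attain $\Lbar_b(A)$ and $L_b(A)$ up to absolute constants can be computed in deterministic polynomial time (Theorem \ref{thm:alg}). These are different tasks, since $\Lbar_b/L_b$ is unbounded. The second uses a dimension-free rounding theorem for sums of the tensor squares $H_\tau\otimes H_\tau$ (Theorem \ref{thm:quad}).
\item With uniform sampling, some fixed batching matches fresh batches up to a constant for every matrix (Corollary \ref{cor:unif}). The same holds for the weighted hinge loss bound (Theorem \ref{thm:hinge}).
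\end{enumerate}

{\bfseries Organization.} After a review of earlier work, Section \ref{sec:weights} collects the facts we need about step sizes. Section \ref{sec:smooth} treats least squares, first in the worst case and then for a given matrix. Section \ref{sec:nonsmooth} treats the hinge loss, and Section \ref{sec:conc} discusses the limits of the results.

{\bfseries Related work.} Weighted sampling of single rows or functionals is analyzed in \cite{SV,NSW,ZZ}. For freshly drawn mini-batches, the role of $\Lambda_b$ and its relatives is well understood \cite{Jain,MBB,Moorman}, and Csiba and Richt\'arik \cite{CR} combine such batches with importance sampling. The exact mean-square step size threshold is also known \cite{DB,Jain,MM}. Section \ref{sec:weights} only restates this material in a convenient form.

The closest work on choosing a fixed partition concerns row pavings for block Kaczmarz methods \cite{NT,Necoara}. There the pavings are constructed for normalized rows, and it is the largest block norm that is controlled. Normalizing the rows changes $H$, and so does not address $\Lbar_b$ or $L_b$. The strongest tool for paving is the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}, made algorithmic in 2026 \cite{EJ,Kathuria,JSS}. Applied to each dyadic range of row norms, it yields $\Lbar_b=O(\Lambda_b\log d)$. I know of no earlier unbounded lower bound on this ratio, and no earlier constant-factor approximation of $\Lbar_b$ or $L_b$. The results of \cite{MSS,EJ,Kathuria,JSS} control matrices that are linear in the assignment of rows to batches, whereas $L(\tau,p)$ involves a quadratic expression.

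Several standard devices appear in the proofs: the shifting argument \cite{HM}, filtering of fractional assignments \cite{LV}, rounding one binary digit at a time \cite{LSV}, the alias method \cite{Walker}, and Lyapunov certificates for positive maps \cite{Schneider}. The proof of Lemma \ref{lem:interp} is modeled on real interpolation between two Hilbert norms \cite{BL}.

\section{SGD with weighting: the exact step size}\label{sec:weights}

For symmetric $m\times m$ matrices $X$ and $G$, define
\[
q_X(G)=\tr(GXGX),\qquad h(X)=\tr(HX^2).
\]
If $X\succeq0$, then $q_X(G)=\|X^{1/2}GX^{1/2}\|_F^2$. In that case $q_X$ is the square of a seminorm and is monotone on positive semidefinite matrices. For every symmetric $X$,
\begin{equation}\label{facts}
q_X(H_S)=\sum_{i,k\in S}(a_i^*Xa_k)^2,\qquad q_X(G)\le\tr(G^2X^2),\qquad |q_X(G)|\le q_{|X|}(G).
\end{equation}
The second relation is the Cauchy--Schwarz inequality. The third follows by expanding $X=X_+-X_-$. Since $h(|X|)=h(X)$, an upper bound on a positive combination of terms $q_X(G)$ by $h(X)$ holds for all $X\succeq0$ if and only if it holds for all symmetric $X$.

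Let $M\succeq0$ be a finitely supported random matrix with $\E M=H$. Consider the recursion $\Delta_{k+1}=(I-\gamma M_k)\Delta_k$, where $\gamma>0$ and the $M_k$ are independent copies of $M$. Put
\[
L(M)=\max_{X\succeq0,\ X\ne0}\frac{\E\,q_X(M)}{h(X)},\qquad
\rho(\gamma)=\sup_{\Delta_0}\ \limsup_{k\to\infty}\big(\E\|\Delta_k\|_2^2\big)^{1/k}.
\]
The error $x_k-x_*$ of \eqref{sgd} obeys this recursion with $M=H_\tau/p(\tau)$, and $L(\tau,p)$ denotes the corresponding $L(M)$.

\begin{proposition}[cf.\ \cite{DB,Jain,MM}]\label{prop:rate}
We have $\rho(\gamma)<1$ if and only if $\gamma<2/L(M)$. If $\gamma\le1/L(M)$, then $\rho(\gamma)\le1-\gamma\mu$. For every $\gamma$, $\rho(\gamma)\ge1-4\mu/L(M)$.
\end{proposition}

\begin{proof}
The matrix $\E\Delta_k\Delta_k^*$ evolves under the self-adjoint map $X\mapsto\E(I-\gamma M)X(I-\gamma M)$. The matrices $\Delta_0\Delta_0^*$ span the symmetric matrices, so $\rho(\gamma)$ is the spectral radius of this map. By \eqref{facts},
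\begin{equation}\label{rho}
\rho(\gamma)=\max_{X\succeq0,\ \|X\|_F=1}\E\,q_X(I-\gamma M).
\end{equation}
The expression being maximized is $1-2\gamma h(X)+\gamma^2\E\,q_X(M)$, and $h(X)\ge\mu$. This gives the first two claims. Taking $X=vv^*$ for a bottom eigenvector $v$ of $H$ gives $\rho(\gamma)\ge1-2\gamma\mu$. Together with the first claim, this gives the third.
\end{proof}

\begin{proposition}\label{prop:bench}
If $M$ always has rank at most $b$, then $L(M)\ge\max\{\|A\|^2,\|A\|_F^2/b\}$. If $M$ is the average of $b$ independent copies of $\|A\|_F^2\,a_ia_i^*/\|a_i\|_2^2$, with $i$ drawn proportionally to $\|a_i\|_2^2$, then $L(M)\le\Lambda_b(A)$. Moreover,
\begin{equation}\label{chain}
\max\{\|A\|^2,\|A\|_F^2/b\}\le L_b(A)\le\Lbar_b(A)\le\|A\|_F^2 .
\end{equation}
\end{proposition}

Before the proof, we introduce two terms used throughout. Consider a partition of $[n]$ into sets $S$ of any sizes, with weights $w_S>0$. The weights are \emph{dominating} if $w_S\ge\|A_S\|^2$ for all $S$. They are \emph{admissible} if
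\[
\sum_S\frac{q_X(H_S)}{w_S}\le h(X)\qquad\text{for all }X\succeq0.
\]
Thus $\Lbar_b$ is the infimum of $\sum_\tau w_\tau$ over batchings with dominating weights. Likewise, $L_b$ is this infimum over batchings with admissible weights. Indeed, admissible weights give $L(\tau,p)\le\sum w_\tau$ for $p\propto w$, and conversely $w=L(\tau,p)\,p$ is admissible.

\begin{proof}
For the lower bound, first test $X=vv^*$ for a top eigenvector $v$ of $H$ and use Jensen's inequality. Then test $X=I$ and use $\E\tr M^2\ge\E(\tr M)^2/b\ge(\tr H)^2/b$. For independent rows,
\[
\E M^2=(1-1/b)H^2+\|A\|_F^2H/b\preceq\Lambda_b(A)H,
\]
and \eqref{facts} applies. Finally, $q_X(H_S)\le\|A_S\|^2\tr(H_SX^2)$, so dominating weights are admissible. With $\|A_\tau\|\le\|A_\tau\|_F$, this proves \eqref{chain}.
\end{proof}

\section{Optimal batches with weighting: the smooth case}\label{sec:smooth}

We use two external results.

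\begin{proposition}[{\cite[Theorem 1.4 and Corollary 1.5]{MSS}}]\label{prop:mss}
\
\begin{enumerate}
\item[(a)] Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\E v_iv_i^*\preceq I$ and $\E\|v_i\|_2^2\le\epsilon$. Then $\|\sum_iv_iv_i^*\|\le(1+\sqrt\epsilon)^2$ with positive probability.
\item[(b)] For every integer $k\ge1$, any set of rows of $A$ with squared norms at most $\delta$ can be partitioned into $k$ possibly empty sets $S$ with $\|A_S\|\le\|A\|/\sqrt k+\sqrt\delta$.
\end{enumerate}
\end{proposition}

In \cite{MSS} the matrices sum exactly to $I$. The form above follows by scaling and adjoining short deterministic vectors.

\begin{proposition}[{\cite[Theorem 1.1]{EJ}}]\label{prop:ej}
Given rational Hermitian matrices $N_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $s_i$ with $\|\sum_is_iN_i\|\le13\|\sum_iN_i^2\|^{1/2}$.
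\end{proposition}

Neither result produces sets of a prescribed size. The next lemma replaces the size constraint by a linear cost.

\begin{lemma}\label{lem:cut}
Given a partition of $[n]$ into sets $S$ with weights $w_S>0$, one can find in polynomial time a batching for which the weights $w_\tau=\sum_{S:\,S\cap\tau\ne\emptyset}w_S$ satisfy
\[
\sum_\tau w_\tau\le\sum_Sw_S\Big(1+\frac{|S|}b\Big).
\]
If the $w_S$ are dominating, or admissible, then so are the $w_\tau$.
\end{lemma}

\begin{proof}
Place the rows on a cycle so that each $S$ is an arc. Cut the cycle into arcs of length $b$, using one of the $b$ possible offsets. Averaged over the offsets, a nonempty $S$ meets at most $1+(|S|-1)/b$ batches, so the best offset satisfies the bound. Domination is preserved because $H_\tau=\sum_SH_{S\cap\tau}$. For admissibility, the Cauchy--Schwarz inequality gives
\[
\frac{q_X(H_\tau)}{w_\tau}\le\sum_S\frac{q_X(H_{S\cap\tau})}{w_S},
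\]
and $\sum_\tau q_X(H_{S\cap\tau})\le q_X(H_S)$ by the first identity in \eqref{facts}.
\end{proof}

\subsection{The Price of Fixed Batches}

The suprema below range over matrices of full column rank with $n=db$ rows and any number of columns.

\begin{theorem}\label{thm:price}
As $d\to\infty$, uniformly in $b\ge1$, each of
\[
\sup_A\frac{L_b(A)}{\Lambda_b(A)}\qquad\text{and}\qquad\sup_A\frac{\Lbar_b(A)}{\Lambda_b(A)}
\qquad\text{equals}\qquad(1+o(1))\Big(\frac1b+\frac{\log\log d}{\log d}\Big)^{-1}.
\]
\end{theorem}

\begin{theorem}\label{thm:rank}
Let $d\ge2$ and $1\le s\le n$. Over matrices with $\|A\|=1$ and $\|A\|_F^2\le s$, the suprema of $L_b(A)$ and of $\Lbar_b(A)$ are both within absolute constant factors of
\[
\min\Big\{s,\ 1+\frac sb+\frac{\log d}{\log(2+(b/s)\log d)}\Big\}.
\]
\end{theorem}

\begin{remark}
Weighted SGD with single rows has $L_1(A)=\|A\|_F^2$. Fresh batches improve this by a factor of order $b$ as soon as the stable rank $\|A\|_F^2/\|A\|^2$ is at least $b$. By Theorem \ref{thm:rank}, the corresponding worst-case threshold for large fixed batches is of order $b\log d$.
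\end{remark}

Both theorems follow from the next two propositions.

\begin{proposition}\label{prop:upper}
For all $R\ge2$ and $0<\theta\le1$,
\[
\Lbar_b(A)\le\Big((1+\sqrt\theta)^2\frac{\log d}{\log R}+\frac{30}\theta\Big)\|A\|^2+\frac{4R}\theta\cdot\frac{\|A\|_F^2}b .
\]
\end{proposition}

\begin{proof}
Scale so that $\|A\|=1$. Let $J=\lceil\log d/\log R\rceil$ and $\delta_j=R^{-j}$. For $0\le j<J$, let $I_j$ contain the rows with $\delta_{j+1}<\|a_i\|_2^2\le\delta_j$, and let $I_J$ contain the rest. Since $\delta_J\le1/d$,
\[
\sum_j|I_j|\delta_j\le R\|A\|_F^2+b.
\]
By Proposition \ref{prop:mss}(b), $I_j$ splits into $k_j=\lceil\theta/\delta_j\rceil$ sets with dominating weight $w_j=(k_j^{-1/2}+\delta_j^{1/2})^2$. We have $w_j\le4\delta_j/\theta$ and
\[
k_jw_j\le\big(1+\sqrt\theta+\sqrt{\delta_j}\big)^2\le(1+\sqrt\theta)^2+5\sqrt{\delta_j}.
\]
Also $5\sum_j\sqrt{\delta_j}\le18$. Lemma \ref{lem:cut} now gives
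\[
\Lbar_b(A)\le(J+1)(1+\sqrt\theta)^2+18+\frac4\theta\Big(\frac{R\|A\|_F^2}b+1\Big).
\]
The claim follows from $J+1\le\log d/\log R+2$.
\end{proof}

For the lower bound, we place rows of widely separated lengths in orthogonal subspaces. A single step size can then serve essentially one subspace at a time.

\begin{proposition}\label{prop:lower}
Let $J\ge1$, $R\ge2$ and $1\le m_0\le b$ be integers with $R^J\le d$. Put $m=Jm_0$ and $\kappa=(\sqrt{m_0}+4\sqrt{b/R})^2$. There is a $db\times m$ matrix with $H=I$ such that every set $\tau$ of at most $b$ rows satisfies
\begin{equation}\label{effrank}
(\tr H_\tau)^2\le\kappa\|H_\tau\|_F^2 .
\end{equation}
For this matrix,
\[
L_b(A)\ge\frac m\kappa=J\Big(1+4\sqrt{b/(m_0R)}\Big)^{-2}.
\]
\end{proposition}

\begin{proof}
Divide the coordinates into groups $j=0,\dots,J-1$ of size $m_0$, and put $\delta_j=R^{-j}$. For each coordinate $c$ in group $j$, include $R^j$ copies of the row $\sqrt{\delta_j}\,e_c$. This uses at most $m_0R^J\le db$ rows. Let the remaining rows be zero. Then $H=I$.

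Fix $\tau$ with $\phi=\|H_\tau\|_F>0$. The matrix $H_\tau$ is diagonal; let $T_j$ be the sum of its entries in group $j$. Then
\[
T_j\le\sqrt{m_0}\,\phi,\qquad T_j\le b\delta_j,\qquad T_j\le\phi^2/\delta_j .
\]
These hold because the group has $m_0$ entries, because $|\tau|\le b$, and because each nonzero entry in the group is at least $\delta_j$. With $\xi_j=\delta_j\sqrt b/\phi$, the last two bounds read $T_j\le\sqrt b\,\phi\min\{\xi_j,1/\xi_j\}$. At most one $\xi_j$ lies in $(R^{-1/2},R^{1/2})$, and for that index we use the first bound. The other terms are bounded by two geometric series, with total at most
\[
\frac{2\sqrt b\,\phi R^{-1/2}}{1-1/R}\le4\sqrt{b/R}\,\phi .
\]
This proves \eqref{effrank}. For $M=H_\tau/p(\tau)$, testing $X=I$ gives
\[
L(M)\ge\frac{\E\|M\|_F^2}m\ge\frac{\E(\tr M)^2}{\kappa m}\ge\frac m\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
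Write $\ell=\log d$ and $J_*=\ell/\log\ell$. Proposition \ref{prop:upper} with $R=\ell/(\log\ell)^3$ and $\theta=1/\log\ell$ gives
\[
\Lbar_b/J_*\le(1+o(1))\|A\|^2+o(1)\|A\|_F^2/b.
\]
Adding $\Lbar_b/b\le\|A\|_F^2/b$ yields $\Lbar_b\,(1/J_*+1/b)\le(1+o(1))\Lambda_b$.

Conversely, use Proposition \ref{prop:lower} with $m_0=\lceil b/\ell\rceil$, $R=\lceil\ell\log\ell\rceil$ and $J=\lfloor\ell/\log R\rfloor=(1+o(1))J_*$. Here $b/(m_0R)\le1/\log\ell$ and $\Lambda_b=1+Jm_0/b$. Hence
\[
\frac{L_b}{\Lambda_b}\ge\frac{1-o(1)}{1/J+m_0/b}\ge\frac{1-o(1)}{1/J+1/\ell+1/b}\ge\frac{1-o(1)}{1/J_*+1/b}.
\]
All error terms depend on $d$ alone, and $L_b\le\Lbar_b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $\ell=\log d$ and $u=2+b\ell/s$. The upper bound $s$ is in \eqref{chain}. For the other upper bound, use Proposition \ref{prop:upper} with $\theta=1$ and $R=\max\{2,\sqrt u\}$, so that $\log R\ge\frac12\log u$. If $u\le4$, then $Rs/b=2s/b$. Otherwise $Rs/b=\ell\sqrt u/(u-2)\le2\ell/\log u$.

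For the lower bound, the identity of order $\lfloor s\rfloor$, padded with zero rows, has $L_b\ge\max\{1,s/(2b)\}$. Let $J=\lfloor\min\{s,\ell/(3\log u)\}\rfloor$. The expression in the theorem is at most $1+s/b+3(J+1)$, so it remains to find a matrix with $L_b\ge J/25$ when $J\ge1$. Take $m_0=\min\{b,\lfloor s/J\rfloor\}$ and $R=\lceil2u\rceil\le u^3$. Then $R^J\le d$ and $Jm_0\le s$. Since $J\le\ell$, we also have $b/m_0\le\max\{1,2bJ/s\}\le R$. Proposition \ref{prop:lower} supplies the matrix.
\end{proof}

\begin{remark}
The obstruction is the use of one weight per batch. On the matrix of Proposition \ref{prop:lower}, inequality \eqref{effrank} gives $\|I-\alpha H_\tau\|_F^2\ge m-\kappa$ for every scalar $\alpha$ and every $|\tau|\le b$. Formula \eqref{rho} does not need unbiasedness. So any method that draws pairs $(\tau,\alpha)$ independently from a fixed finite distribution has $\rho\ge1-\kappa/m$, even if its batches overlap or its steps are biased.
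\end{remark}

\begin{remark}
The loss disappears if rows may be duplicated and rescaled, a device mentioned for another purpose in \cite[Section 2]{NW}. Replace each nonzero $a_i$ by $k_i=\lceil n\|a_i\|_2^2/\|A\|_F^2\rceil$ copies of $a_i/\sqrt{k_i}$, and pad to $2n$ rows. This preserves $H$, and all squared row norms become at most $\|A\|_F^2/n$. Proposition \ref{prop:mss}(b) with $k=2d$ and Lemma \ref{lem:cut} give $\Lbar_b\le8\Lambda_b$ for the new matrix.
\end{remark}

\subsection{Rounding Fractional Batches}

Theorem \ref{thm:price} shows that $\Lambda_b$ cannot serve as the lower bound in a constant-factor approximation. We will use a convex relaxation instead, and here we develop the rounding it needs.

A \emph{fractional assignment} of the rows to a finite set of bins is an array $\pi_{i\sigma}\ge0$ with $\sum_\sigma\pi_{i\sigma}=1$ for each $i$. Write $\overline H_\sigma=\sum_i\pi_{i\sigma}a_ia_i^*$. A \emph{rounding} of $\pi$ is a partition $\{S_\sigma\}$ of $[n]$, with empty parts allowed, such that $\pi_{i\sigma}>0$ whenever $i\in S_\sigma$.

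\begin{theorem}\label{thm:quad}
There is an absolute constant $C_0$ with the following property. Let $\pi$ be a fractional assignment and let $w_\sigma>0$. Suppose that for all $X\succeq0$,
\begin{equation}\label{hyp}
\sum_\sigma\frac{q_X(\overline H_\sigma)}{w_\sigma}\le h(X),\qquad
\sum_{i,\sigma}\frac{\pi_{i\sigma}}{w_\sigma}(a_i^*Xa_i)^2\le h(X).
\end{equation}
Then there is a rounding of $\pi$ such that
\[
\sum_\sigma\frac{q_X(H_{S_\sigma})}{w_\sigma}\le C_0\,h(X)\quad\text{for all }X\succeq0,
\qquad
\sum_\sigma w_\sigma|S_\sigma|\le4\sum_{i,\sigma}\pi_{i\sigma}w_\sigma .
\]
For rational data, it can be found in deterministic polynomial time.
\end{theorem}

Under independent random rounding, \eqref{hyp} bounds the expectation of $\sum_\sigma q_X(H_{S_\sigma})/w_\sigma$ by $2h(X)$ for each fixed $X$. The theorem provides one rounding that works for all $X$. The main difficulty is that \eqref{hyp} allows $\|a_i\|_2^2$ to be much larger than the weight of its bin. We prove three lemmas first.

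\begin{lemma}\label{lem:linear}
Let $B_\sigma\succ0$ satisfy $\overline H_\sigma\preceq B_\sigma$, and $a_ia_i^*\preceq B_\sigma$ whenever $\pi_{i\sigma}>0$. Then some rounding has $H_{S_\sigma}\preceq KB_\sigma$ for all $\sigma$, where $K=10^4$. For rational data, it can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
For existence, let $v_i$ equal $B_\sigma^{-1/2}a_i$, placed in summand $\sigma$ of $\bigoplus_\sigma\R^m$, with probability $\pi_{i\sigma}$. Proposition \ref{prop:mss}(a) with $\epsilon=1$ gives the claim, even with $K=4$.

For the algorithm, use an $LDL^*$ factorization to find rational $P_\sigma$ with $\frac12B_\sigma^{-1}\preceq P_\sigma^*P_\sigma\preceq B_\sigma^{-1}$. Let $u_{i\sigma}$ be $P_\sigma a_i$ placed in summand $\sigma$. Then $\|u_{i\sigma}\|_2\le1$ on the support of $\pi$, and the load $\beta=\|\sum\pi_{i\sigma}u_{i\sigma}u_{i\sigma}^*\|$ is at most $1$. Choose the least $k_0\ge1$ such that $2^{k_0}$ is at least the number of bins. Round each $2\pi_{i\sigma}$ down to a multiple of $2^{-k_0}$. Each row still has total at least $1$, and we decrease entries until the total is exactly $1$. Now $\beta\le2$.

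Suppose that all entries are multiples of $2^{-k}$, where $k\ge1$. Each row has an even number of odd multiples, which we pair up. For a pair with vectors $u,u'$, form $v=u\oplus u'$ in two copies of the whole space. Each paired entry is at least $2^{-k}$, and $vv^*\preceq2(uu^*\oplus u'u'^*)$. Hence $\|\sum vv^*\|\le2^{k+1}\beta$. As $\|v\|_2^2\le2$, Proposition \ref{prop:ej} gives signs with
\[
\Big\|\sum s\,vv^*\Big\|\le26\cdot2^{k/2}\sqrt\beta .
\]
The diagonal blocks $\sum s\,uu^*$ and $\sum s\,u'u'^*$ obey the same bound.

Add $s2^{-k}$ to the first entry of each pair and subtract it from the second. All entries become nonnegative multiples of $2^{1-k}$, and the support does not grow. The load grows by at most $52\cdot2^{-k/2}\sqrt\beta$, so $\sqrt\beta$ grows by at most $26\cdot2^{-k/2}$. After the steps $k=k_0,\dots,1$, we have a rounding with $\sqrt\beta\le\sqrt2+26/(\sqrt2-1)<65$. Thus $H_{S_\sigma}\preceq2\beta B_\sigma\preceq KB_\sigma$.
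\end{proof}

Let $\cH(X)=\frac12(HX+XH)$, so that $h(X)=\langle X,\cH(X)\rangle$ in the trace inner product. The next lemma is standard \cite{Schneider}.

\begin{lemma}\label{lem:lyap}
Let $\Phi(X)=\sum_sN_sXN_s$ with $N_s$ symmetric.
\begin{enumerate}
\item[(a)] Suppose that $\langle X,\Phi(X)\rangle\le h(X)$ for all $X\succeq0$. Then $Y=(2\cH-\Phi)^{-1}(I)$ and $Z=\cH(Y)$ are positive definite, and $\Phi(Y)\preceq2Z$.
\item[(b)] Suppose that $\Phi(Y)\preceq\cH(Y)$ for some $Y\succ0$. Then $\langle X,\Phi(X)\rangle\le h(X)$ for all symmetric $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\cH^{-1}(X)=\int_0^\infty e^{-tH/2}Xe^{-tH/2}\,dt$, the map $\Psi=\cH^{-1}\Phi$ preserves positive semidefiniteness. It is self-adjoint for the inner product $\langle\cdot,\cH(\cdot)\rangle$ on symmetric matrices. By \eqref{facts}, its spectral radius is the maximum of $\langle X,\Phi(X)\rangle/h(X)$ over nonzero $X\succeq0$.

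In (a), this radius is at most $1$. Hence $Y=\frac12\sum_{k\ge0}2^{-k}\Psi^k(H^{-1})\succ0$, and $2Z=I+\Phi(Y)$. In (b), $\Psi(Y)\preceq Y$. Every symmetric $X$ lies between $-cY$ and $cY$ for some $c$, and then so does every $\Psi^k(X)$. The spectral radius is therefore at most $1$.
\end{proof}

The following lemma is the central step. It sums over any number of scales without loss.

\begin{lemma}\label{lem:interp}
Let $Y\succ0$ and $Z=\cH(Y)\succ0$. Let $G_{\sigma r}\succeq0$ for $r\in\mathbb Z$, with finitely many nonzero, and suppose that
\[
G_{\sigma r}\preceq\alpha\,4^rY^{-1},\qquad\sum_{\sigma,r}\frac{4^r}{w_\sigma}G_{\sigma r}\preceq\beta Z .
\]
Then $G_\sigma=\sum_rG_{\sigma r}$ satisfies $\sum_\sigma q_X(G_\sigma)/w_\sigma\le4\alpha\beta\,h(X)$ for all symmetric $X$.
\end{lemma}

\begin{proof}
Choose an invertible $P$ and a positive diagonal matrix $D=\operatorname{diag}(\nu_k)$ with $Y^{-1}=PP^*$ and $Z=PD^2P^*$. For any real $m\times m$ matrix $T$, write $\widetilde T=P^*TP$. For $v\in\mathbb Z$, define
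\[
Q_v(T)=\sum_{\sigma,r}\frac1{w_\sigma}\tr\big(G_{\sigma r}\,T\,G_{\sigma,r+v}\,T^*\big).
\]
Each $Q_v$ is a nonnegative quadratic form, and the quantity to be bounded is $\sum_vQ_v(X)$. Apply the first hypothesis to one factor and the second hypothesis to the other. The two ways of doing so give
\begin{align*}
Q_v(T)&\le\alpha\beta\,4^v\tr(ZTY^{-1}T^*)=\alpha\beta\sum_{k,l}4^v\nu_k^2\,\widetilde T_{kl}^2,\\
Q_v(T)&\le\alpha\beta\,4^{-v}\tr(Y^{-1}TZT^*)=\alpha\beta\sum_{k,l}4^{-v}\nu_l^2\,\widetilde T_{kl}^2 .
\end{align*}
For each $v$, write $X=T+T'$, where $\widetilde T$ keeps the entries of $\widetilde X$ with $4^v\nu_k^2\le4^{-v}\nu_l^2$ and $\widetilde T'$ keeps the others. Use the first bound for $T$ and the second for $T'$:
\[
Q_v(X)\le2Q_v(T)+2Q_v(T')\le2\alpha\beta\sum_{k,l}\min\{4^v\nu_k^2,\,4^{-v}\nu_l^2\}\,\widetilde X_{kl}^2 .
\]
For every $\xi>0$ we have $\sum_v\min\{4^v\xi,1/(4^v\xi)\}\le2$. Indeed, we may assume $\frac14<\xi\le1$, and then the sum is $\frac43\xi+\frac1{3\xi}\le\frac53$. Taking $\xi=\nu_k/\nu_l$, we obtain
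\[
\sum_vQ_v(X)\le4\alpha\beta\sum_{k,l}\nu_k\nu_l\widetilde X_{kl}^2=4\alpha\beta\,q_X(N),\qquad N=PDP^* .
\]
Finally, $NYN=PD^2P^*=\cH(Y)$. Lemma \ref{lem:lyap}(b), applied to $X\mapsto NXN$, gives $q_X(N)\le h(X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
\emph{Filtering.} Put $c_i=\sum_\sigma\pi_{i\sigma}/w_\sigma$ and $c_i'=\sum_\sigma\pi_{i\sigma}w_\sigma$. By Markov's inequality, at least half the mass of row $i$ lies on bins with
\begin{equation}\label{filter}
1/w_\sigma\le4c_i\qquad\text{and}\qquad w_\sigma\le4c_i' .
\end{equation}
Restrict to those bins and renormalize, obtaining $\pi'\le2\pi$. Every rounding of $\pi'$ satisfies the second conclusion of the theorem.

\emph{Choice of scales.} By the second hypothesis in \eqref{hyp}, Lemma \ref{lem:lyap}(a) applies to $\Phi(X)=\sum_ic_i(a_i^*Xa_i)a_ia_i^*$. Let $Y$ and $Z$ be the matrices it provides. Define $r(i)$ by $4^{r(i)-1}<a_i^*Ya_i\le4^{r(i)}$, and let $r(i)=0$ for zero rows. Then
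\begin{equation}\label{scales}
a_ia_i^*\preceq4^{r(i)}Y^{-1},\qquad\sum_ic_i4^{r(i)}a_ia_i^*\preceq4\Phi(Y)\preceq8Z .
\end{equation}

\emph{Rounding.} Refine the bins to pairs $(\sigma,r)$, where row $i$ sends mass $\pi'_{i\sigma}$ to $(\sigma,r(i))$. Put
\[
E_{\sigma r}=\sum_{i:\,r(i)=r}\pi'_{i\sigma}a_ia_i^*,\qquad B_{\sigma r}=E_{\sigma r}+4^rY^{-1}.
\]
Lemma \ref{lem:linear} gives row submatrices $A_{\sigma r}$ with $H_{\sigma r}=A_{\sigma r}^*A_{\sigma r}\preceq KB_{\sigma r}$. Let $S_\sigma$ collect the rows of $A_{\sigma r}$ over all $r$. By \eqref{filter} and \eqref{scales},
\begin{equation}\label{sums}
\sum_{\sigma,r}\frac{4^r}{w_\sigma}E_{\sigma r}\preceq32Z,\qquad\sum_{\sigma,r}\frac{4^r}{w_\sigma}H_{\sigma r}\preceq32Z .
\end{equation}

\emph{Splitting.} Write $A_{\sigma r}=U+V$ with $U=A_{\sigma r}B_{\sigma r}^{-1}E_{\sigma r}$ and $V=A_{\sigma r}B_{\sigma r}^{-1}\,4^rY^{-1}$, and set $G_{\sigma r}=V^*V$. If $0\preceq E\preceq B$ and $B\succ0$, then $EB^{-1}E\preceq E$. Therefore
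\[
U^*U\preceq KE_{\sigma r},\qquad G_{\sigma r}\preceq K4^rY^{-1}.
\]
The identities $A_{\sigma r}=U+V$ and $V=A_{\sigma r}-U$ now give
\[
H_{\sigma r}\preceq2KE_{\sigma r}+2G_{\sigma r},\qquad G_{\sigma r}\preceq2H_{\sigma r}+2KE_{\sigma r}.
\]
By the second inequality and \eqref{sums}, Lemma \ref{lem:interp} applies with $\alpha=K$ and $\beta=128K$. Summing the first inequality over $r$ gives $H_{S_\sigma}\preceq4K\overline H_\sigma+2G_\sigma$. Hence, for $X\succeq0$,
\[
\sum_\sigma\frac{q_X(H_{S_\sigma})}{w_\sigma}
\le32K^2\sum_\sigma\frac{q_X(\overline H_\sigma)}{w_\sigma}+8\sum_\sigma\frac{q_X(G_\sigma)}{w_\sigma}
\le4128K^2\,h(X).
\]
For rational data, $Y$ solves a rational linear system of polynomial size, and at most $n$ values of $r$ occur. The input to Lemma \ref{lem:linear} is therefore computable in polynomial time.
\end{proof}

A first consequence is that the loss in Theorem \ref{thm:price} does not occur without weighting, however much the row norms vary.

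\begin{corollary}\label{cor:unif}
Let $L_{\rm unif}=L(M)$ for $M=d\sum_{s=1}^ba_{i_s}a_{i_s}^*$, where the $i_s$ are independent and uniform on $[n]$. Then some batching, with $p\equiv1/d$, satisfies $L(\tau,p)\le2C_0L_{\rm unif}$.
\end{corollary}

\begin{proof}
We have $\E\,q_X(M)=(1-1/b)q_X(H)+d\sum_i(a_i^*Xa_i)^2$. Also $q_X(H)\le\E\,q_X(M)$ for $X\succeq0$, by convexity. So \eqref{hyp} holds for $d$ bins with $\pi_{i\sigma}=1/d$ and $w_\sigma=L_{\rm unif}/d$. Theorem \ref{thm:quad} gives $d$ sets with $d\sum_\sigma q_X(H_{S_\sigma})\le C_0L_{\rm unif}\,h(X)$.

When $k$ sets holding $kb$ rows remain, complete a smallest set to size $b$ with rows from a largest one, and remove it as a batch. Each resulting batch meets at most two of the original sets. By \eqref{facts},
\[
\sum_\tau q_X(H_\tau)\le2\sum_{\tau,\sigma}q_X(H_{\tau\cap S_\sigma})\le2\sum_\sigma q_X(H_{S_\sigma}).\qedhere
\]
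\end{proof}

\subsection{Computing the Batches}

\begin{theorem}\label{thm:alg}
There are an absolute constant $C$ and deterministic polynomial-time algorithms that, given a rational matrix $A$ of full column rank and a divisor $b$ of $n$, compute
\begin{enumerate}
\item[(i)] a batching with $\sum_i\|A_{\tau_i}\|^2\le C\,\Lbar_b(A)$;
\item[(ii)] a batching, a distribution $p$ and a step size $\gamma$ with $L(\tau,p)\le1/\gamma\le C\,L_b(A)$.
\end{enumerate}
In (ii), the value of $1-\rho$ for \eqref{sgd} is at least $1/(4C)$ times its supremum over all batchings, distributions and step sizes.
\end{theorem}

\begin{proof}
Let $\mathrm{OPT}$ denote $\Lbar_b(A)$ in case (i) and $L_b(A)$ in case (ii).

\emph{The relaxation.} Define levels $t_j=2^j\|A\|_F^2/n$ for $j\ge0$. For each $J\le\lceil\log_24n\rceil$ with $t_J\ge2\|A\|^2$, we consider the following program. Its variables are a fractional assignment $\pi_{ij}$ of the rows to the levels $0,\dots,J$ and numbers $z_j\in[t_j,30\|A\|_F^2]$. We minimize
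\[
\mathcal V=\sum_jz_j+\frac1b\sum_{i,j}\pi_{ij}t_j .
\]
In case (i), the constraints are
\begin{equation}\label{P1}
\overline H_j\preceq z_jI,\qquad\pi_{ij}=0\ \text{ if }\ \|a_i\|_2^2>t_j .
\end{equation}
In case (ii), they are
\begin{equation}\label{P2}
\sum_j\frac{q_X(\overline H_j)}{z_j}\le h(X),\qquad\sum_{i,j}\frac{\pi_{ij}}{t_j}(a_i^*Xa_i)^2\le h(X)\qquad\text{for all }X\succeq0 .
\end{equation}

\emph{Its value.} Take a batching with dominating weights in case (i), or admissible weights in case (ii), of total $W\le2\,\mathrm{OPT}$. By \eqref{chain}, $\max\{\|A\|^2,dt_0\}\le W\le2\|A\|_F^2$. Let $J$ be least with $t_J\ge2W$. This $J$ is among those considered, and $\sum_{j\le J}t_j\le8W$.

Round each batch weight up to the next level. The new total is at most $2W+dt_0\le3W$. Assign each row to the level of its batch. If $n_j$ batches have level $j$, put $z_j=(n_j+1)t_j$. In case (i), \eqref{P1} holds by the triangle inequality. In case (ii), \eqref{P2} follows from admissibility and the inequalities
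\[
q_X(\overline H_j)\le n_j\sum_{\tau\text{ at level }j}q_X(H_\tau),\qquad\sum_{i\in\tau}(a_i^*Xa_i)^2\le q_X(H_\tau).
\]
Also $\sum_jz_j\le11W\le22\|A\|_F^2$. The point is thus feasible, with $\mathcal V\le14W\le28\,\mathrm{OPT}$.

\emph{Solving it.} Both feasible sets are convex; for \eqref{P2}, a squared seminorm divided by a positive variable is jointly convex. By the observation after \eqref{facts}, we may impose \eqref{P2} on all symmetric $X$. Membership of a rational point therefore reduces to testing rational quadratic forms in at most $m^2$ variables for positive semidefiniteness.

Each feasible set also contains an explicit ball in its affine hull. For its center, take $z_j=20\|A\|_F^2$, give each row mass $1/(16n)$ on every permitted level below $J$, and put the remaining mass on level $J$. Both $\sum_jq_X(\overline H_j)$ and $\sum_i(a_i^*Xa_i)^2$ are at most $\|A\|^2h(X)$, and at this point $\sum_j\pi_{ij}/t_j\le\frac58\|A\|^{-2}$. So a ball of inverse-polynomial radius is feasible, with $z$ measured in units of $\|A\|_F^2$.

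Linear optimization over such a bounded convex set, to any prescribed additive accuracy, takes polynomial time given a membership test \cite[Section 4.3]{GLS}. Moving the output slightly toward the center makes it exactly feasible. Trying every $J$, we obtain a feasible rational point with $\mathcal V\le56\,\mathrm{OPT}$.

\emph{Rounding.} Replace level $j$ by $k_j=\lceil z_j/t_j\rceil\le30n$ bins of weight $w_\sigma=t_j$, and divide $\pi_{ij}$ equally among them. Then $\sum_\sigma w_\sigma\le2\sum_jz_j$.

In case (i), restrict row $i$ to the bins of weight at most $2\sum_j\pi_{ij}t_j$ and renormalize. By Markov's inequality, this at most doubles each entry. Lemma \ref{lem:linear} with $B_\sigma=2w_\sigma I$ then gives a partition for which the weights $2Kw_\sigma$ are dominating. In case (ii), \eqref{P2} implies \eqref{hyp} because $k_jt_j\ge z_j$. Theorem \ref{thm:quad} gives a partition for which the weights $C_0w_\sigma$ are admissible.

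In both cases $\sum_\sigma w_\sigma(1+|S_\sigma|/b)\le4\mathcal V$. Lemma \ref{lem:cut} therefore produces a batching with dominating, respectively admissible, weights of total at most $C\cdot\mathrm{OPT}$. In case (ii), set $\gamma=1/\sum_\tau w_\tau$ and $p(\tau)=\gamma w_\tau$. By Proposition \ref{prop:rate}, this choice has $1-\rho\ge\mu/(CL_b)$, while every choice has $1-\rho\le4\mu/L_b$.
\end{proof}

Two examples put the theorem in context.

\begin{description}
\item[\textbf{The two optima differ}] Take the matrix of Proposition \ref{prop:lower} with $m_0=1$ and $J=R=b\ge2$, so that $\kappa=25$. Multiply it by $b^{-1/4}$ and append the rows of the $b\times b$ identity. For a set $S$ of at most $b$ scaled rows, \eqref{effrank} gives $\|H_S\|\ge\tr H_S/25$. Hence $\Lbar_b\ge\sqrt b/25$. Now give the identity block weight $2$, each nonzero scaled row on its own the weight $2\|a_i\|_2^2/\sqrt b$, and the zero rows a negligible weight. Then
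\[
\sum_S\frac{q_X(H_S)}{w_S}=\frac12\|X\|_F^2+\frac12\sum_cX_{cc}^2\le h(X),
\]
and Lemma \ref{lem:cut} gives $L_b\le7$. So part (ii) does not follow from part (i).

\item[\textbf{Some constant is necessary in (i)}] Let the rows be $e_u+e_v$ for the edges $uv$ of a connected non-bipartite cubic graph, and let $d=3$. A batch has $\|A_\tau\|^2=2$ if it is a perfect matching, and $\|A_\tau\|^2\ge3$ otherwise. If two batches are perfect matchings, so is the third. Thus $\Lbar_b=6$ if the graph is $3$-edge-colorable, and $\Lbar_b\ge8$ if not. By Holyer's theorem that this coloring problem is NP-complete \cite{Holyer}, no ratio below $4/3$ is possible unless $\mathrm P=\mathrm{NP}$.
\end{description}

\section{Optimal batches with weighting: the non-smooth case}\label{sec:nonsmooth}

We turn to the support vector machine objective
\[
F(x)=\frac1n\sum_{i=1}^n\big[1-y_i\langle a_i,x\rangle\big]_++\frac\lambda2\|x\|_2^2,\qquad y_i\in\{\pm1\}.
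\]
The iteration bound in \cite[Corollary 4.3]{NW} depends on the batching only through $\frac{\sqrt b}n\sum_i\|A_{\tau_i}\|$. Under sampling proportional to $\|A_\tau\|$, this quantity bounds the root mean square of the estimated subgradient of the loss term.

For comparison, let $\overline a=\frac1n\sum_i\|a_i\|_2$, and draw $b$ fresh rows with probabilities proportional to their norms. Each reweighted subgradient has norm at most $\overline a$, and their common mean has norm at most $\|A\|/\sqrt n$. Their average therefore has root mean square at most $\|A\|/\sqrt n+\overline a/\sqrt b$. Fixed batches always match this guarantee up to a constant.

\begin{theorem}\label{thm:hinge}
Every nonzero matrix with $n=db$ rows has a batching with
\[
\frac{\sqrt b}n\sum_{i=1}^d\|A_{\tau_i}\|\le20\Big(\frac{\|A\|}{\sqrt n}+\frac{\overline a}{\sqrt b}\Big).
\]
\end{theorem}

\begin{proof}
Let $\nu=\overline a+\|A\|/\sqrt d$. Put row $i$ in class $j$, where $j\ge0$ is least with $\|a_i\|_2\le2^j\nu$. A class $j\ge1$ is nonempty only if $2^{j-1}\nu<\|A\|$. By Proposition \ref{prop:mss}(b), each nonempty class $j$ splits into $\lceil\|A\|^2/(4^j\nu^2)\rceil$ sets with $\|A_S\|\le w_S=2^{j+1}\nu$. Summing geometric series and using $\|A\|\le\sqrt d\,\nu$, we get
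\[
\sum_Sw_S\le\frac{4\|A\|^2}\nu+2\nu+8\|A\|\le14d\nu .
\]
If $i\in S$, then $w_S\le2\nu+4\|a_i\|_2$. Hence $\frac1b\sum_Sw_S|S|\le6d\nu$. The batching of Lemma \ref{lem:cut} has $\|A_\tau\|\le w_\tau$ by the triangle inequality, so $\sum_\tau\|A_\tau\|\le20d\nu$. Multiplying by $\sqrt b/n$ finishes the proof.
\end{proof}

\begin{remark}
In Proposition \ref{prop:upper}, every scale of row norms can cost as much as $\|A\|^2$. With first powers of the block norms, the costs of the scales form geometric series, which is why no logarithm appears here. Theorem \ref{thm:hinge} compares two upper bounds; it does not determine the exact rate for the hinge loss.
\end{remark}

\section{Conclusion}\label{sec:conc}

For least squares, placing the weights on fixed batches has a cost that no choice of batches can always avoid. Its worst-case order is $\min\{b,\log d/\log\log d\}$, and it falls to a constant if rows may be duplicated and rescaled. For a given matrix, both the criterion of \cite{NW} and the exact convergence rate can be optimized up to absolute constants in polynomial time.

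The statements about exact rates concern consistent systems, constant step sizes and independently drawn batches. They do not optimize the residual term that arises for inconsistent systems. The constant and the running time in Theorem \ref{thm:alg} are too large for practical use, and no experiments are reported. A fast algorithm with a small approximation ratio remains open.

\begin{thebibliography}{99}

\bibitem{NW} D.~Needell and R.~Ward, ``Batched stochastic gradient descent with weighted sampling,'' arXiv:1608.07641, 2016.

\bibitem{SV} T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' {\em J. Fourier Anal. Appl.}, vol.~15, 2009.

\bibitem{NSW} D.~Needell, N.~Srebro, and R.~Ward, ``Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm,'' {\em Math. Program.}, vol.~155, 2016.

\bibitem{ZZ} P.~Zhao and T.~Zhang, ``Stochastic optimization with importance sampling for regularized loss minimization,'' in {\em ICML}, 2015.

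\bibitem{Jain} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford, ``Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification,'' {\em J. Mach. Learn. Res.}, vol.~18, 2018.

\bibitem{MBB} S.~Ma, R.~Bassily, and M.~Belkin, ``The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning,'' in {\em ICML}, 2018.

\bibitem{Moorman} J.~Moorman, T.~Tu, D.~Molitor, and D.~Needell, ``Randomized Kaczmarz with averaging,'' {\em BIT}, vol.~61, 2021.

\bibitem{CR} D.~Csiba and P.~Richt\'arik, ``Importance sampling for minibatches,'' arXiv:1602.02283, 2016.

\bibitem{DB} A.~D\'efossez and F.~Bach, ``Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions,'' in {\em AISTATS}, 2015.

\bibitem{MM} R.~Mulayoff and T.~Michaeli, ``Exact mean square linear stability analysis for SGD,'' in {\em COLT}, 2024.

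\bibitem{NT} D.~Needell and J.~A. Tropp, ``Paved with good intentions: analysis of a randomized block Kaczmarz method,'' {\em Linear Algebra Appl.}, vol.~441, 2014.

\bibitem{Necoara} I.~Necoara, ``Faster randomized block Kaczmarz algorithms,'' arXiv:1902.09946, 2019.

\bibitem{MSS} A.~Marcus, D.~Spielman, and N.~Srivastava, ``Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem,'' {\em Ann. of Math.}, vol.~182, 2015.

\bibitem{EJ} E.~Ezeunala and H.~Jiang, ``Kadison--Singer in deterministic polynomial time,'' arXiv:2609.17266, 2026.

\bibitem{Kathuria} T.~Kathuria, ``A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture,'' arXiv:2609.18913, 2026.

\bibitem{JSS} A.~Jadbabaie, A.~Saberi, and S.~Sra, ``Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time,'' arXiv:2609.23855, 2026.

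\bibitem{HM} D.~Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' {\em J. ACM}, vol.~32, 1985.

\bibitem{LV} J.-H. Lin and J.~S. Vitter, ``$\epsilon$-approximations with minimum packing constraint violation,'' in {\em STOC}, 1992.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi, ``Discrepancy of set-systems and matrices,'' {\em European J. Combin.}, vol.~7, 1986.

\bibitem{Walker} A.~J. Walker, ``An efficient method for generating discrete random variables with general distributions,'' {\em ACM Trans. Math. Software}, vol.~3, 1977.

\bibitem{Schneider} H.~Schneider, ``Positive operators and an inertia theorem,'' {\em Numer. Math.}, vol.~7, 1965.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om, {\em Interpolation Spaces: An Introduction}, Springer, 1976.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, {\em Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.

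\bibitem{Holyer} I.~Holyer, ``The NP-completeness of edge-coloring,'' {\em SIAM J. Comput.}, vol.~10, 1981.

\end{thebibliography}
\end{document}
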